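# Sharp Simple Regret for Offline RLHF with Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning from human feedback (RLHF) with linear rewards and $n$ pairwise comparisons. Chen and Tan (2024) showed that the simple regret decays exponentially in $n$. The exponents in their upper and lower bounds differ by a factor exponential in a reward bound $L$, and their lower bound covers only a subclass of instances. We determine the regret itself, rather than the order of its logarithm. For almost every reward parameter, and with no bound on the rewards, the greedy maximum likelihood policy has expected simple regret of exact order $n^{-1/2}e^{-n\Gamma}$. Here $\Gamma$ is a Kullback–Leibler distance to the parameters with another optimal policy. Under a non-lattice condition we also compute the leading constant. We then show that even a constant-factor improvement is impossible: an algorithm that gains such a factor on an open set of instances loses a constant factor on some other instance. The exponent of the RL-LOW algorithm of Chen and Tan can be smaller than $\Gamma$ by a factor of order $e^{L}$. The results extend to MDPs with known transitions. For bounded rewards, $(\varepsilon,\delta)$-label differential privacy multiplies our regret bounds by only a constant.

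## 1 Introduction

In preference-based reinforcement learning (PbRL), a reward model is fitted to human comparisons and then used to choose actions (Christiano et al. 2017). Comparisons are expensive and are often collected in advance, as in the alignment of language models (Ouyang et al. 2022). It is therefore important to know how well a fixed set of comparisons can be used.

Chen and Tan (2024) studied this question instance by instance for linear rewards. Their algorithm RL-LOW has expected simple regret at most $\exp(-n/(C_{\rm up}H))$ for large $n$, where $H$ is a gap-dependent hardness parameter. They also proved a two-instance lower bound of the same form, provided one state–action pair is at least four times as hard as every other. Both constants depend on a known bound $L$ on the rewards: the proofs give exponents of order $e^{-8L}/H$ and $e^{2L}/H$. The two regret bounds are thus exponentially far apart in $n$.

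In this work we close that gap at three levels: the exponent, the polynomial prefactor, and the leading constant. The algorithm that is optimal at all three levels is the familiar one, which acts greedily with respect to the maximum likelihood estimator (MLE).

### 1.1 Related Works

**Preference-Based RL:** Zhu, Jordan, and Jiao (2023) and Zhan et al. (2024) proved worst-case bounds of order $n^{-1/2}$, up to logarithms, for pessimistic methods. Our model is that of Chen and Tan (2024), in which the comparison proportions stay fixed as $n$ grows. Kang (2026) proved exponential decay for greedy likelihood fitting over general compact reward classes with random design. That result assumes a margin condition on the whole class, and its exponent comes from a uniform deviation bound. These works do not identify the optimal exponent or the prefactor.

**Likelihood Theory:** Jun et al. (2021) gave fixed-design confidence bounds for the logistic MLE that match the Fisher information up to numerical constants. Kester and Kallenberg (1986) proved that the MLE has the best large-deviation exponent among consistent estimators in convex exponential families. Chardon, Pathak, and Zhivotovskiy (2026) gave a finite-sample bound on the logistic likelihood ratio for arbitrary designs. Our statements about the exponent alone, Theorems 3.1(a) and 4.1(a), are short adaptations of the last two works. Our main results concern what lies below the exponent.

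The closest optimality result at that scale known to us is due to Akahira (2010). It shows that the MLE in an exponential family is second-order large-deviation efficient among asymptotically median unbiased estimators. We place no restriction on the competing algorithm, and we treat policy selection in any dimension.

### 1.2 Our Contributions

1. We show that the regret of the greedy MLE has exact order $n^{-1/2}e^{-n\Gamma}$ on every *regular* instance, and we find the leading constant in the non-lattice case (Theorem 3.1). When the parameter is unrestricted, almost every instance is regular (Proposition 2.4).
2. We prove a two-instance lower bound for all algorithms that matches this regret up to a constant factor (Theorem 4.1). We then show that the constant cannot be improved either, with no lattice condition (Theorem 4.2).
3. We show that the exponential loss in $L$ belongs to RL-LOW itself, and not only to its analysis (Proposition 3.2).
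4. We extend the results to MDPs with known transitions (Corollary 5.1) and the upper bounds to label privacy (Theorem 6.1).

## 2 Preliminaries and Problem Setup

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions, with $|\mathcal A|\ge2$. Action $i$ in state $k$ has a known feature $\phi(k,i)$ and reward $\langle\phi(k,i),\theta\rangle$, where $\theta$ is unknown. Features within a state are distinct.

The $\iota$-th data point compares two actions $i,j$ in a state $k$, and we put $x_\iota=\phi(k,i)-\phi(k,j)$. The labels $\sigma_\iota\in\{0,1\}$ are independent and follow the Bradley–Terry–Luce model
$$\mathbb P_\theta(\sigma_\iota=1)=\mathrm{sig}(\langle x_\iota,\theta\rangle),\qquad \mathrm{sig}(t)=1/(1+e^{-t}).$$
The $x_\iota$ range over a finite set $\mathcal X$. Each $x\in\mathcal X$ occurs $nN_x$ times, where the proportions $N_x>0$ are fixed and $n$ is such that these counts are integers.

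Following Chen and Tan (2024), we assume that the design is *consistent*: every difference $\phi(k,i)-\phi(k,j)$ lies in the span of $\mathcal X$. The labels and the regret then depend only on the projection of $\theta$ onto that span. We therefore take the span to be $\mathbb R^d$.

The learner knows a set $\Theta$ containing $\theta$. We allow $\Theta=\mathbb R^d$, or any compact convex set with $0$ in its interior. The assumption that all rewards lie in $[-L,L]$ gives, after projection, a polytope $\Theta_L$ of the second kind.

Let $\rho$ be a state distribution with full support. For a policy $\pi:\mathcal S\to\mathcal A$, put $\Phi_\pi=\sum_k\rho_k\phi(k,\pi(k))$. Its *simple regret* is
$$R(\pi,\theta)=\max_{\pi'}\langle\Phi_{\pi'}-\Phi_\pi,\theta\rangle .$$
We identify policies that have the same vector $\Phi_\pi$. An *instance* is a parameter $\theta\in\Theta$ with a unique optimal policy $\pi^*(\theta)$, or equivalently with a unique best action in each state. For a possibly randomized algorithm $\Pi$ with output $\hat\pi$, let $R_n^\Pi(\theta)=\mathbb E_\theta[R(\hat\pi,\theta)]$.

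The likelihood of the labels is $p_u(\sigma)=\exp\big(n[\langle u,T\rangle-\psi(u)]\big)$, where
$$T=\frac1n\sum_{\iota=1}^n\sigma_\iota x_\iota,\qquad \psi(u)=\sum_{x\in\mathcal X}N_x\log\big(1+e^{\langle x,u\rangle}\big).$$
Write $\mu=\nabla\psi$ and $F=\nabla^2\psi\succ0$. With $\mathrm{kl}$ the Bernoulli divergence, the Kullback–Leibler divergence per sample is
$$D(u\|\theta)=\sum_{x}N_x\,\mathrm{kl}\big(\mathrm{sig}\langle x,u\rangle,\mathrm{sig}\langle x,\theta\rangle\big)=\psi(\theta)-\psi(u)-\langle\mu(u),\theta-u\rangle .$$

**Definition 2.1 (Exponent).** For an instance $\theta$, let
$$\mathrm{Alt}(\theta)=\{u\in\Theta:\langle\Phi_{\pi^*(\theta)}-\Phi_\pi,u\rangle\le0\text{ for some }\pi\ne\pi^*(\theta)\},$$
$$\Gamma(\theta)=\inf_{u\in \mathrm{Alt}(\theta)}D(u\|\theta).\tag{1}$$
Let $M(\theta)$ be the set of minimizers in (1).

**Definition 2.2 (Regular Instance).** An instance $\theta\in\operatorname{int}\Theta$ is *regular* if $M(\theta)$ is a single point $u^\circ\in\operatorname{int}\Theta$ and, for some $c>0$,
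$$D(u\|\theta)\ge\Gamma(\theta)+c\|u-u^\circ\|^2\quad\text{for all }u\in\mathrm{Alt}(\theta)\text{ near }u^\circ.$$

The function $D(\cdot\|\theta)$ is bounded and non-convex, so even the existence of minimizers needs proof.

**Lemma 2.3.** *Let $\theta$ be an instance.*

*(a) Every minimizing sequence in (1) has a subsequence converging to a point of $M(\theta)$. In particular, $M(\theta)\neq\emptyset$ and $\Gamma(\theta)>0$.*

*Now suppose $u^\circ\in M(\theta)\cap\operatorname{int}\Theta$. Put $z=F(u^\circ)(\theta-u^\circ)$ and $\pi_+=\pi^*(\theta)$.*

*(b) We have $\langle z,u^\circ\rangle=0<\langle z,\theta\rangle$. There is a policy $\pi_-$ such that $\Phi_{\pi_+}-\Phi_{\pi_-}$ is a positive multiple of $z$ and the following holds in a ball around $u^\circ$: the unique optimal policy is $\pi_+$ where $\langle z,\cdot\rangle>0$, and $\pi_-$ where $\langle z,\cdot\rangle<0$.*

*(c) The point $\theta_t=u^\circ+t(\theta-u^\circ)$ is a regular instance with $M(\theta_t)=\{u^\circ\}$ for every $t\in(0,1)$, and for every $t<0$ close enough to $0$. Its optimal policy is $\pi_+$ in the first case and $\pi_-$ in the second.*

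**Proposition 2.4.** *The irregular instances with $M(\theta)\cap\operatorname{int}\Theta\ne\emptyset$ form a Lebesgue null set. In particular, if $\Theta=\mathbb R^d$, almost every $\theta$ is a regular instance.*

An instance that is regular for $\mathbb R^d$ is also regular for $\Theta_L$ once $L$ is large enough for $\theta$ and $u^\circ$ to be interior points.

## 3 The Algorithm: Greedy MLE

If $\Theta$ is compact, put $\Theta_n=\Theta$. Otherwise put $\Theta_n=\{u:\max_{x\in\mathcal X}|\langle x,u\rangle|\le n\}$, which ensures that the likelihood has a maximizer.

> **Algorithm 1 (Greedy MLE).**
> 1. Compute $\hat\theta=\arg\max_{u\in\Theta_n}\{\langle u,T\rangle-\psi(u)\}$.
> 2. In each state $k$, output an action maximizing $\langle\phi(k,i),\hat\theta\rangle$. Break ties by a fixed rule.

The algorithm solves one $d$-dimensional convex program and uses neither $\rho$ nor $\Gamma$. We write $R_n^{\rm ML}$ for its expected regret.

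### 3.1 Upper Bound of Greedy MLE

For a regular instance, let $\mathcal H=z^\perp$ and $\varsigma^2=(\theta-u^\circ)^\top F(u^\circ)(\theta-u^\circ)$. Let $F_{\mathcal H}$ be the restriction of the quadratic form $F(u^\circ)$ to $\mathcal H$. Let $G$ be the restriction to $\mathcal H$ of the Hessian of $D(\cdot\|\theta)$ at $u^\circ$. Regularity gives $G\succ0$. When $d=1$, both determinants below equal $1$.

**Theorem 3.1 (Sharp Instance-Dependent Regret).** *Let $\theta$ be an instance and $\Delta_{\max}=\max_\pi R(\pi,\theta)$.*

*(a) Whenever $\theta\in\Theta_n$, and so for every $n$ if $\Theta$ is compact,*
$$R_n^{\rm ML}(\theta)\le\Delta_{\max}\,(en/d)^d\,e^{-n\Gamma(\theta)}.$$

*(b) If $\theta$ is regular, there are $c,C>0$ such that for all large $n$,*
$$c\,n^{-1/2}e^{-n\Gamma(\theta)}\le R_n^{\rm ML}(\theta)\le C\,n^{-1/2}e^{-n\Gamma(\theta)}.$$

*(c) Suppose in addition that the numbers $\langle x,\theta-u^\circ\rangle$, $x\in\mathcal X$, are not all integer multiples of one real number. Then*
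$$R_n^{\rm ML}(\theta)=(1+o(1))\,\frac{R(\pi_-,\theta)}{\varsigma\sqrt{2\pi n}}\sqrt{\frac{\det F_{\mathcal H}}{\det G}}\;e^{-n\Gamma(\theta)}.$$

To compare with Chen and Tan (2024), let $V=\sum_xN_xxx^\top$, let $i_k^*$ be the best action in state $k$, and let $\Delta_{k,i}$ be the gap of action $i$. Their hardness parameter is
$$H=\max_{k,\;i\ne i_k^*}\|\phi(k,i_k^*)-\phi(k,i)\|_{V^{-1}}^2/\Delta_{k,i}^2 .$$
On $\Theta_L$ we have $F\succeq e^{-2L}V/4$. By Cauchy–Schwarz, $\|u-\theta\|_V^2\ge1/H$ on $\mathrm{Alt}(\theta)$. Hence $\Gamma\ge e^{-2L}/(8H)$, and part (a) already gives a bound of their form with any $C_{\rm up}>8e^{2L}$.

The exponent $\Gamma$ can be much larger than this estimate, and RL-LOW does not attain it.

**Proposition 3.2 (Suboptimality of RL-LOW).** *For every $L\ge4$ there is an instance with one state, three actions, rewards in $[-L,L]$, $H=2$ and $\Gamma>1/25$, on which*
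$$R_n^{\text{RL-LOW}}\ge\tfrac12\exp(-ne^{-L}/3)\quad\text{for all large }n.$$

The reason is that the weights of RL-LOW depend only on the design. They can put constant weight on lopsided comparisons, whose empirical log-odds are very noisy.

## 4 Instance-Dependent Lower Bounds

An algorithm that ignores the data and outputs $\pi^*(\theta)$ has zero regret near $\theta$. A lower bound must therefore restrict the algorithm or involve other instances. We measure each instance against its own rate, through the *normalized regret*
$$\bar R_n^\Pi(\theta)=\sqrt n\,e^{n\Gamma(\theta)}R_n^\Pi(\theta).$$

**Theorem 4.1 (Exponent and Prefactor).** *Let $\theta$ be an instance.*

*(a) If $R_n^\Pi(u)\to0$ for every instance $u$, then $\liminf_n\frac1n\log R_n^\Pi(\theta)\ge-\Gamma(\theta)$.*

*(b) Suppose $M(\theta)$ meets $\operatorname{int}\Theta$, which always holds if $\Theta=\mathbb R^d$. Then there are a regular instance $\theta'$ and constants $\kappa,c>0$ such that for every $b\in\mathbb R$,*
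$$\liminf_{n\to\infty}\ \inf_\Pi\ \big\{e^{-b}\bar R_n^\Pi(\theta)+e^{\kappa b}\bar R_n^\Pi(\theta')\big\}\ge c.$$

If $\theta$ is regular, Greedy MLE keeps both normalized regrets bounded. So the case $b=0$ is tight up to a constant factor in the regret. The next theorem removes that factor.

**Theorem 4.2 (Leading Constant).** *Let $U\subseteq\Theta$ be an open set that contains a regular instance. If $\Theta=\mathbb R^d$, every nonempty open set qualifies. There are a compact set $U'$ of instances and a constant $c>0$ with the following property. For each $\alpha\in(0,1)$ there is $n_0$ such that, for all $n\ge n_0$ and all algorithms $\Pi$, if*
$$R_n^\Pi(\vartheta)\le(1-\alpha)R_n^{\rm ML}(\vartheta)\quad\text{for all instances }\vartheta\in U,$$
*then*
$$R_n^\Pi(\vartheta')>(1+c\alpha)R_n^{\rm ML}(\vartheta')\quad\text{for some }\vartheta'\in U'.$$

The proof needs more than two instances. An optimal test between two instances has a flat boundary in the space of $T$, whereas the decision boundary of Greedy MLE is in general curved. We therefore place weights on two hypersurfaces of instances, one on each side of $\mathcal H$. The weights cancel the curvature terms, so that Greedy MLE becomes a Bayes rule up to a factor $1+o(1)$. Proving admissibility through approximate Bayes optimality goes back to Blyth (1951).

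## 5 Extension to the MDP Setting of RL

Suppose the transition kernel is known, and let $d^\pi$ be the state distribution of a deterministic policy $\pi$. Redefine $\Phi_\pi=\sum_kd^\pi(k)\phi(k,\pi(k))$, and assume that these vectors are not all equal. In Step 2 of Algorithm 1, output an optimal policy of the MDP with parameter $\hat\theta$.

Consistency must now mean that every difference $\Phi_\pi-\Phi_{\pi'}$ lies in the span of $\mathcal X$. The within-state condition is not enough, because comparisons within states need not reveal which states are worth visiting.

**Corollary 5.1.** *With these definitions, Proposition 2.4 and Theorems 3.1, 4.1 and 4.2 hold for the MDP.*

Indeed, their proofs use only that the $\Phi_\pi$ form a finite set of vectors and that the output maximizes $\langle\Phi_\pi,\hat\theta\rangle$.

## 6 Extension to $(\varepsilon,\delta)$-Differential Privacy

An algorithm is $(\varepsilon,\delta)$-*label private* if
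$$\mathbb P(\hat\pi\in Z\mid\sigma)\le e^\varepsilon\,\mathbb P(\hat\pi\in Z\mid\sigma')+\delta$$
for every set $Z$ of policies and all label vectors $\sigma,\sigma'$ that differ in one entry.

Let $\Theta$ be compact and $\varepsilon,\delta\in(0,1)$. Draw $\xi\sim\mathcal N(0,\tau^2I_d)$ with $\tau=2\max_{x}\|x\|\sqrt{\log(1.25/\delta)}/\varepsilon$. Run Algorithm 1 with $T+\xi/n$ in place of $T$, and write $R_n^{\rm DP}$ for the expected regret. This is objective perturbation (Chaudhuri, Monteleoni, and Sarwate 2011), which Chowdhury, Zhou, and Natarajan (2024) applied to preference labels.

**Theorem 6.1.** *This algorithm is $(\varepsilon,\delta)$-label private. For every instance and every $n$,*
$$R_n^{\rm DP}(\theta)\le\mathbb E\big[e^{\operatorname{diam}(\Theta)\|\xi\|}\big]\,\Delta_{\max}(en/d)^de^{-n\Gamma(\theta)}.$$
*On every regular instance, $R_n^{\rm DP}(\theta)=O(n^{-1/2}e^{-n\Gamma(\theta)})$.*

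Chen and Tan (2024) showed that privacy preserves the order of the exponent. By Theorem 6.1, on regular instances it preserves the order of the optimal regret.

## 7 Related Works Beyond PbRL

**Ranking and Selection.** Glynn and Juneja (2004) computed the exponent of false selection for independent alternatives under a fixed allocation. Hu, Hu, and Zhou (2026) studied such exponents in reinforcement learning. Shi, Peng, and Tuffin (2024) refined the former exponent to a series expansion in order to improve the allocation. Here the allocation is given, the actions are coupled through $\theta$, and the decision rule is what we optimize.

**Sharp Large Deviations.** The factor $n^{-1/2}$ and the role of lattices go back to Bahadur and Ranga Rao (1960). Multidimensional versions for sample means are due to Ney (1983) and Iltis (1995). Theorem 3.1(c) is a formula of this type. We prove it directly, because our error region need not be convex and $T$ may be lattice in some directions.

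## 8 Concluding Remarks

On regular instances, Greedy MLE has simple regret of order $n^{-1/2}e^{-n\Gamma}$, and no algorithm can improve on it locally by a constant factor without losing elsewhere. On irregular instances we determine the exponent but not the exact prefactor. These form a null set when $\Theta=\mathbb R^d$. For compact $\Theta$, they also include all instances whose minimizers lie on $\partial\Theta$. Our sharp results are asymptotic for a fixed design, and the case of unknown transitions remains open.

# Technical Appendix

Constants $c,C>0$ may change from line to line. They may depend on the design and the instance, but not on $n$ or $\Pi$. For a quadratic form $Q$ we write $Q[h]=h^\top Qh$.

## A Useful Facts

The formulas for $p_u$ and $D$ give the identities
$$p_\theta(\sigma)=p_u(\sigma)\exp\big(-nD(u\|\theta)+n\langle\theta-u,T-\mu(u)\rangle\big),\tag{2}$$
$$D(y\|\theta)-D(u\|\theta)=D(y\|u)-\langle\theta-u,\mu(y)-\mu(u)\rangle,\tag{3}$$
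$$\nabla_uD(u\|\theta)=F(u)(u-\theta).\tag{4}$$

By (4), $D(\cdot\|\theta)$ increases strictly along every ray from $\theta$. We call this *ray monotonicity*. Since $\mu$ is bounded, $D(y\|\cdot)$ is Lipschitz uniformly in $y$. Since $F\succ0$, the map $\mu$ is a diffeomorphism onto an open set. Under $\mathbb P_u$, the statistic $T$ has mean $\mu(u)$ and covariance $F(u)/n$.

**Lemma A.1 (Berry–Esseen).** *Consider a sum of independent centered variables, each bounded by $a$ in absolute value, with total variance $v$. Its distribution function is uniformly within $a/\sqrt v$ of that of $\mathcal N(0,v)$.*

**Lemma A.2** (Chardon, Pathak, and Zhivotovskiy 2026, Lemma 2.2). *For any $x_1,\dots,x_n$ spanning $\mathbb R^d$,*
$$\sum_{\sigma\in\{0,1\}^n}\ \sup_{u\in\mathbb R^d}p_u(\sigma)\le(en/d)^d.$$

**Lemma A.3.** *If $\theta\in\Theta_n$, then $\mathbb P_\theta(D(\hat\theta\|\theta)\ge t)\le(en/d)^de^{-nt}$ for every $t\ge0$.*

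*Proof.* Optimality of $\hat\theta$ over the convex set $\Theta_n$ gives $\langle\theta-\hat\theta,T-\mu(\hat\theta)\rangle\le0$. By (2), $p_\theta(\sigma)\le e^{-nD(\hat\theta\|\theta)}p_{\hat\theta}(\sigma)$. Sum over the event and apply Lemma A.2. ∎

## B Proofs of Lemma 2.3 and Proposition 2.4

Let $\mathcal W=\{\Phi_{\pi^*(\theta)}-\Phi_\pi:\pi\ne\pi^*(\theta)\}$. Every $w\in\mathcal W$ satisfies $\langle w,\theta\rangle>0$.

**Proof of Lemma 2.3(a).** The claim is immediate for compact $\Theta$, so let $\Theta=\mathbb R^d$. Let $(y_m)$ be a minimizing sequence. Along a subsequence, $\langle w,y_m\rangle\le0$ for a fixed $w\in\mathcal W$. Let $u_m$ be the point where the segment $[\theta,y_m]$ meets $w^\perp$. By ray monotonicity, $(u_m)$ is also minimizing.

Pass to a subsequence along which each $\langle x,u_m\rangle$ converges in $[-\infty,\infty]$. Let $\mathcal X_0$ be the set of $x$ with a finite limit. The linear map $u\mapsto(\langle x,u\rangle)_{x\in\mathcal X_0}$ on $w^\perp$ has closed range and a linear right inverse on that range. Hence there are $u_m'\in w^\perp$ with $u'_m-u_m\to0$ at which these coordinates equal their limits.

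For $x\notin\mathcal X_0$, the $x$-term of $D(u_m'\|\theta)$ is eventually strictly below its limit, because $\mathrm{kl}(\cdot,q)$ is strictly monotone on each side of $q$. If $\mathcal X_0\ne\mathcal X$, this gives $D(u'_m\|\theta)<\Gamma(\theta)$, a contradiction. So $\mathcal X_0=\mathcal X$, and $u_m$ converges to some $u\in M(\theta)$.

Finally, write $y_m=\theta+t_m(u_m-\theta)$ with $t_m\ge1$. If $t_m\ge t>1$ infinitely often, then
$$\limsup_m D(y_m\|\theta)\ge D(\theta+t(u-\theta)\|\theta)>\Gamma(\theta),$$
which is impossible. Thus $y_m\to u$.

**Proof of (b).** We have $\langle w,u^\circ\rangle\ge0$ for all $w\in\mathcal W$. Otherwise a small step towards $\theta$ would stay in $\mathrm{Alt}(\theta)$ and decrease $D$. Call $w$ *active* if $\langle w,u^\circ\rangle=0$. At least one $w$ is active.

For an active $w$, the point $u^\circ$ is a local minimizer of $D(\cdot\|\theta)$ on $w^\perp$. By (4), $z$ is parallel to $w$. Both have positive inner product with $\theta-u^\circ$, so $w$ is a positive multiple of $z$. Near $u^\circ$, only $\pi_+$ and the policies with active $w$ can be optimal. Take $\pi_-$ to be the one whose multiple is largest.

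**Proof of (c).** Put $f_t(y)=D(y\|\theta_t)-D(u^\circ\|\theta_t)$. By (3),
$$f_t(y)=D(y\|u^\circ)-t\langle\theta-u^\circ,\mu(y)-\mu(u^\circ)\rangle=tf_1(y)+(1-t)D(y\|u^\circ).$$

Let $t\in(0,1)$. Then $\theta_t\in\operatorname{int}\Theta$ and $\langle w,\theta_t\rangle>0$ for all $w\in\mathcal W$, so $\mathrm{Alt}(\theta_t)=\mathrm{Alt}(\theta)$. On this set $f_1\ge0$, and hence $f_t\ge(1-t)D(\cdot\|u^\circ)$. This gives uniqueness of the minimizer and quadratic growth.

Now let $t=-\kappa$ with $\kappa>0$ small. By (b), $\pi^*(\theta_t)=\pi_-$. Inside the ball from (b), $\mathrm{Alt}(\theta_t)$ is given by $\langle z,y\rangle\ge0$, and Taylor expansion of $\mu$ gives
$$f_{-\kappa}(y)\ge(c-C\kappa)\|y-u^\circ\|^2+\kappa\langle z,y\rangle .$$
Outside the ball, ray monotonicity and the boundedness of $\mu$ give $f_{-\kappa}\ge c-C\kappa$. The constants do not depend on $\kappa$, so the claim holds for small $\kappa$. ∎

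**Proof of Proposition 2.4.** We adapt the classical argument that a cut locus has measure zero. Fix distinct policies $\pi_+,\pi_-$ and put $w=\Phi_{\pi_+}-\Phi_{\pi_-}$. For $u\in w^\perp\cap\operatorname{int}\Theta$ and $\lambda>0$, let $\Psi(u,\lambda)=u+\lambda F(u)^{-1}w$.

Let $\Omega$ be the set of $(u,\lambda)$ such that $\Psi(u,\lambda)$ is an instance with optimal policy $\pi_+$ and $u\in M(\Psi(u,\lambda))$. This set is Borel, since $\Gamma$ is Lipschitz on the instances with optimal policy $\pi_+$.

By Lemma 2.3(c), each nonempty section $\{\lambda:(u,\lambda)\in\Omega\}$ is an interval with left endpoint $0$. Moreover, for $\lambda$ in this section, $\Psi(u,\lambda)$ is regular unless $\lambda$ is the right endpoint. These right endpoints form the Borel set
$$\Omega\setminus\bigcup_{q\in\mathbb Q,\,q>1}\{(u,\lambda):(u,q\lambda)\in\Omega\}.$$
It has at most one point in each section, so it is null by Fubini's theorem. Its image under $\Psi$ is null, because $\Psi$ is a smooth map between $d$-dimensional spaces.

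By Lemma 2.3(b), every instance under consideration lies in $\Psi(\Omega)$ for one of the finitely many pairs $(\pi_+,\pi_-)$. This proves the first claim. The second follows from Lemma 2.3(a), because the parameters that are not instances lie in finitely many hyperplanes. ∎

## C Proof of Theorem 4.1

**Part (a).** Let $u$ be an instance with $\pi^*(u)\ne\pi^*(\theta)$, and let $\alpha>0$. The event
$$\{\hat\pi=\pi^*(u)\}\cap\{\langle\theta-u,T-\mu(u)\rangle\ge-\alpha\}$$
has $\mathbb P_u$-probability tending to one. By (2), for large $n$,
$$R_n^\Pi(\theta)\ge\tfrac12R(\pi^*(u),\theta)\,e^{-n(D(u\|\theta)+\alpha)}.$$

It remains to show that such $u$ are dense in $\mathrm{Alt}(\theta)$. Let $y\in\Theta$ satisfy $\langle w,y\rangle\le0$ with $w\in\mathcal W$. A small negative multiple of $w$ lies in $\operatorname{int}\Theta$. Moving $y$ slightly towards it gives an interior point with $\langle w,\cdot\rangle<0$. A further small perturbation avoids all ties.

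**Part (b).** Take $u^\circ\in M(\theta)\cap\operatorname{int}\Theta$, and let $\theta'=\theta_{-\kappa}$ be as in Lemma 2.3(c). Put
$$W=n\langle\theta-u^\circ,T-\mu(u^\circ)\rangle .$$
Since $u^\circ$ attains both $\Gamma(\theta)$ and $\Gamma(\theta')$, identity (2) gives
$$e^{n\Gamma(\theta)}p_\theta=e^Wp_{u^\circ},\qquad e^{n\Gamma(\theta')}p_{\theta'}=e^{-\kappa W}p_{u^\circ}.\tag{5}$$

Under $\mathbb P_{u^\circ}$, the variable $W$ is a sum of bounded independent centered terms, with variance a positive multiple of $n$. By Lemma A.1, there is a constant $b_0$ such that, for every fixed $b$ and all large $n$,
$$\mathbb P_{u^\circ}(b<W\le b+b_0)\ge n^{-1/2}.$$
No policy is optimal for both instances, so $c_0=\min_\pi\{R(\pi,\theta)+R(\pi,\theta')\}>0$. Restricting both expectations to the event above and using (5), we obtain for every $\Pi$
$$e^{-b}\bar R_n^\Pi(\theta)+e^{\kappa b}\bar R_n^\Pi(\theta')\ge c_0e^{-\kappa b_0}.\qquad∎$$

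## D Proofs of Theorem 3.1 and Proposition 3.2

### D.1 Proof of Theorem 3.1(a)

If the output is not $\pi^*(\theta)$, then $\hat\theta\in\mathrm{Alt}(\theta)$, and so $D(\hat\theta\|\theta)\ge\Gamma(\theta)$. Apply Lemma A.3. ∎

### D.2 Local estimates

Fix a regular instance $\theta$, with $u^\circ$, $z$, $\mathcal H$ and $\pi_\pm$ as before. For $y\in\mathbb R^d$, let $\bar y$ be its orthogonal projection onto $\mathcal H$, and let $s=s(y)=\langle z,y\rangle$. For $u\in\mathcal H$, define
$$\theta(u)=u+F(u)^{-1}z,\qquad J(y,u)=D(y\|\theta(u))-D(u\|\theta(u)).$$
Let $G(u)$ be the Hessian of $J(\cdot,u)$ at $u$, restricted to $\mathcal H$. Thus $\theta(u^\circ)=\theta$ and $G(u^\circ)=G$.

Let $B$ be the closed ball of radius $r$ around $u^\circ$, and let $\mathcal K=\{u\in\mathcal H:\|u-u^\circ\|\le r'\}$ with $r'<r$. We take $r$ small enough that $B\subset\operatorname{int}\Theta$, that Lemma 2.3(b) applies in $B$, and that $G(u)\succeq cI$ on $B\cap\mathcal H$. Then $\mathrm{Alt}(\theta)\cap B=\{y\in B:s\le0\}$.

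**Lemma D.1.** *For all small enough $r$, and then all small enough $r'$, there are $c,C,\eta>0$ such that the following hold for every $u\in\mathcal K$. For $y\in B$ and $h=\bar y-u$,*
$$\big|J(y,u)+s-\tfrac12G(u)[h]\big|\le C\big(\|h\|^3+|s|\,\|h\|+s^2\big),\tag{6}$$
$$J(y,u)\ge c\|h\|^2-s-|s|/2.\tag{7}$$
*The point $\theta(u)$ is a regular instance with optimal policy $\pi_+$ and $M(\theta(u))=\{u\}$. For all large $n$, uniformly in $u$,*
$$\mathbb P_{\theta(u)}\big(\hat\theta\in\mathrm{Alt}(\theta)\setminus B\big)\le(en/d)^de^{-n\Gamma(\theta(u))-n\eta}.\tag{8}$$

*Proof.* We have $J(u,u)=0$, and (4) gives $\nabla_yJ(u,u)=-z$. Since $y-u=h+sz/\|z\|^2$, Taylor's theorem gives (6). For small $r$, the right side of (6) is at most $\frac14G(u)[h]+|s|/2$. This gives (7).

For small $r'$, the point $\theta(u)$ is an interior instance with optimal policy $\pi_+$, so $\mathrm{Alt}(\theta(u))=\mathrm{Alt}(\theta)$. By Lemma 2.3(a), $J(\cdot,u^\circ)\ge2\eta$ on $\mathrm{Alt}(\theta)\setminus B$ for some $\eta>0$. The uniform Lipschitz property of $D(y\|\cdot)$ then gives $J(\cdot,u)\ge\eta$ there when $r'$ is small. Together with (7), this proves regularity and $M(\theta(u))=\{u\}$. Lemma A.3 now gives (8). ∎

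For large $n$ we have $B\subset\operatorname{int}\Theta_n$, so $\hat\theta\in B$ implies $T=\mu(\hat\theta)$. Define a measure on $B$ by
$$\nu_n(E)=\sum_{\sigma:\ \hat\theta(\sigma)\in E}p_{\hat\theta(\sigma)}(\sigma).$$
By (2), for every parameter $\vartheta$ and every $\sigma$ with $\hat\theta\in B$,
$$p_\vartheta(\sigma)=e^{-nD(\hat\theta\|\vartheta)}p_{\hat\theta}(\sigma).\tag{9}$$
A *box* is the set of $y\in B$ for which $\bar y$ lies in a given cube of side $n^{-1/2}$ in $\mathcal H$ and $s(y)$ lies in a given interval of length $1/n$.

**Lemma D.2.** *Every box $Q$ satisfies $\nu_n(Q)\le Cn^{-1/2}$.*

*Proof.* Fix $y_0\in Q$. If $\hat\theta\in Q$, then $\|\hat\theta-y_0\|\le Cn^{-1/2}$, and hence $nD(\hat\theta\|y_0)\le C$. By (9), $\nu_n(Q)\le C\,\mathbb P_{y_0}(\hat\theta\in Q)$. On the same event, expanding $T=\mu(\hat\theta)$ around $y_0$ gives
$$n\langle F(y_0)^{-1}z,\,T-\mu(y_0)\rangle=n\langle z,\hat\theta-y_0\rangle+O(n\|\hat\theta-y_0\|^2)=O(1).$$
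Under $\mathbb P_{y_0}$, the left side is a sum of bounded independent centered terms with variance $nF(y_0)^{-1}[z]\ge cn$. By Lemma A.1, it lies in a fixed bounded interval with probability $O(n^{-1/2})$. All constants are uniform over $y_0\in B$. ∎

### D.3 Proof of Theorem 3.1(b)

Write $\Gamma=\Gamma(\theta)$. By (9), for $E\subseteq B$,
$$\mathbb P_\theta(\hat\theta\in E)=e^{-n\Gamma}\int_Ee^{-nJ(y,u^\circ)}\,\nu_n(dy).$$
Partition $B$ into boxes indexed by $m\in\mathbb Z^{d-1}$ and $j\in\mathbb Z$, where $\sqrt n(\bar y-u^\circ)\in m+[0,1)^{d-1}$ and $ns\in[j,j+1)$. By (7) and Lemma D.2, box $(m,j)$ has probability at most
$$Cn^{-1/2}e^{-n\Gamma}\exp\big(-c\|m\|^2+j+|j|/2\big).\tag{10}$$
Summing over $m$ and over $j\le t$, we get for every $t\ge0$
$$\mathbb P_\theta\big(\hat\theta\in B,\ ns(\hat\theta)\le t\big)\le Ce^{2t}n^{-1/2}e^{-n\Gamma}.\tag{11}$$
The case $t=0$, together with (8), proves the upper bound.

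For the lower bound, take $\theta'$, $\kappa$ and $c$ from Theorem 4.1(b). The instance $\theta'$ is regular, so $\bar R_n^{\rm ML}(\theta')\le C'$ by the upper bound. Choose $b$ with $e^{\kappa b}C'\le c/2$. Then $\liminf_n\bar R_n^{\rm ML}(\theta)\ge ce^b/2$. ∎

### D.4 Proof of Theorem 3.1(c)

Write $F_\circ=F(u^\circ)$ and $Y=\sqrt nF_\circ^{-1}(T-\mu(u^\circ))$, so that $W=\sqrt n\langle z,Y\rangle$. Under $\mathbb P_{u^\circ}$, the vector $Y$ converges in law to $\mathcal N(0,F_\circ^{-1})$. Under this limit, $\langle z,\cdot\rangle$ has variance $\varsigma^2$. Let $\gamma$ be the limit law conditioned on $\langle z,\cdot\rangle=0$. It is the centered Gaussian law on $\mathcal H$ with precision matrix $F_{\mathcal H}$.

*Step 1: a local limit.* We claim that, under $\mathbb P_{u^\circ}$,
$$\sqrt n\,\mathrm{Law}(W,Y)\to(2\pi\varsigma^2)^{-1/2}\,dw\otimes\gamma\quad\text{vaguely}.\tag{12}$$
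We use the standard Fourier method for local limit theorems (Breiman 1968, Chapter 10). Let $f$ be continuous and integrable, with compactly supported Fourier transform $\hat f$. For $t\in\mathbb R^d$,
$$\sqrt n\,\mathbb E\big[f(W)e^{i\langle t,Y\rangle}\big]=\frac{\sqrt n}{2\pi}\int\hat f(\omega)\,\mathbb E\big[e^{i\omega W+i\langle t,Y\rangle}\big]\,d\omega .$$
Put $a_x=\langle x,\theta-u^\circ\rangle$ and $q_x=\mathrm{sig}\langle x,u^\circ\rangle$. The expectation on the right has modulus
$$\prod_{x}\big|1-q_x+q_xe^{i(\omega a_x+O(n^{-1/2}))}\big|^{nN_x}.$$

For small $|\omega|$, any factor with $a_x\ne0$ is at most $Ce^{-cn\omega^2}$. For each $\omega\ne0$, the non-lattice condition gives an $x$ with $\omega a_x\notin2\pi\mathbb Z$. By compactness, the product is therefore at most $Ce^{-cn\omega^2}$ on the whole support of $\hat f$ when $n$ is large.

Substitute $\omega=\omega'/\sqrt n$. By dominated convergence, the limit is
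$$\frac{\hat f(0)}{2\pi}\int e^{-\frac12F_\circ^{-1}[\omega'z+t]}\,d\omega'=\frac{\int f}{\sqrt{2\pi\varsigma^2}}\int e^{i\langle t,h\rangle}\gamma(dh).$$
Apply this to $f(w)=f_0(w)e^{i\beta w}$ for $\beta\in\mathbb R$, where $f_0>0$ is a sum of two Fejér kernels with no common zero. By Lévy's continuity theorem, the measures in (12) converge weakly after multiplication by $f_0(w)$. This proves (12).

*Step 2: truncation.* By (8), we may ignore the event $\hat\theta\notin B$. On each box $(m,j)$, Taylor expansion of $T=\mu(\hat\theta)$ bounds $|W|+\|Y\|$ independently of $n$. The bounds (10) are summable over $m$ and $j\le0$. Hence the contribution of $\{|W|+\|Y\|>b\}$ to $\bar R_n^{\rm ML}(\theta)$ vanishes as $n\to\infty$ and then $b\to\infty$.

*Step 3: the decision boundary.* On $\{|W|+\|Y\|\le b\}$ and for large $n$, we have $\hat\theta=\mu^{-1}(T)\in B$. Moreover,
$$\sqrt n(\hat\theta-u^\circ)=Y+O(n^{-1/2}),\qquad ns(\hat\theta)=O(1),\qquad Y-\bar Y=O(n^{-1/2}).$$
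Identity (3) gives $nJ(\hat\theta,u^\circ)=\frac12F_{\mathcal H}[\bar Y]-W+o(1)$. Comparing with (6), we get, uniformly on this event,
$$ns(\hat\theta)=W-\tfrac12(F_{\mathcal H}-G)[\bar Y]+o(1).$$

The regret is $R(\pi_-,\theta)$ if $s(\hat\theta)<0$, and zero if $s(\hat\theta)>0$. The surfaces $w=\frac12(F_{\mathcal H}-G)[h]$ and $|w|+\|h\|=b$ are null for the limit in (12). Using (5) and (12), and then letting $b\to\infty$, we conclude that
$$\bar R_n^{\rm ML}(\theta)\to\frac{R(\pi_-,\theta)}{\sqrt{2\pi\varsigma^2}}\int_{\mathcal H}\int_{-\infty}^{\frac12(F_{\mathcal H}-G)[h]}e^w\,dw\,\gamma(dh)=\frac{R(\pi_-,\theta)}{\sqrt{2\pi\varsigma^2}}\sqrt{\frac{\det F_{\mathcal H}}{\det G}}.\qquad∎$$

### D.5 Proof of Proposition 3.2

Take the standard basis vectors as features, take rewards $(1,0,-L)$, and compare each pair $n/3$ times. Every feature difference has squared $V^{-1}$-norm $2$, so $H=2$. Every $u\in\mathrm{Alt}(\theta)$ ties or reverses one of the two comparisons involving action $1$. Hence
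$$\Gamma\ge\tfrac13\mathrm{kl}\big(\tfrac12,\mathrm{sig}(1)\big)=\tfrac13\log\cosh\tfrac12>\tfrac1{25}.$$

Let $l_{ij}$ be the empirical log-odds that $i$ beats $j$, clipped to $[-2L,2L]$. RL-LOW estimates a reward difference by a linear combination of the $l_{ij}$. For a uniform design, its weights are those of least Euclidean norm that reproduce the feature difference. For actions $1$ and $2$ this gives
$$\hat r_{12}=(2l_{12}+l_{13}-l_{23})/3.$$
If $\hat r_{12}<0$, RL-LOW does not output action $1$, and its regret is at least $1$.

Action $2$ wins all of its comparisons with action $3$ with probability $(1+e^{-L})^{-n/3}\ge\exp(-ne^{-L}/3)$. On this event $l_{23}=2L$. Independently, $l_{12}\to1$ and $l_{13}\to L+1$ in probability. So, conditionally on this event, $\hat r_{12}\to1-L/3<0$ in probability. ∎

## E Proof of Theorem 4.2

*Step 1: two families of instances.* Let $\theta\in U$ be regular, and let $\theta'=\theta_{-\kappa}$ be as in Lemma 2.3(c), with $\kappa\le1$. Both have minimizer $u^\circ$ and hyperplane $\mathcal H$. The vector $z$ of $\theta$ is replaced by $-\kappa z$ for $\theta'$.

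Apply Lemma D.1 to both instances, with common sets $B$ and $\mathcal K$. For $u\in\mathcal K$ we obtain regular instances
$$\theta_+(u)=u+F(u)^{-1}z,\qquad\theta_-(u)=u-\kappa F(u)^{-1}z,$$
with optimal policies $\pi_+$ and $\pi_-$. Denote the corresponding functions by $J_\pm$ and $G_\pm$. For $J_-$, inequalities (6) and (7) hold with $-\kappa s$ in place of $s$. Shrink $\mathcal K$ so that $\theta_+(\mathcal K)\subseteq U$, and set $U'=\theta_-(\mathcal K)$.

Let $g(u)=\langle\Phi_{\pi_+}-\Phi_{\pi_-},F(u)^{-1}z\rangle>0$, and define the losses
$$\ell_+(\pi,u)=\frac{R(\pi,\theta_+(u))}{g(u)},\qquad\ell_-(\pi,u)=\frac{R(\pi,\theta_-(u))}{\kappa g(u)}.$$
The pair $(\ell_+,\ell_-)$ equals $(0,1)$ at $\pi_+$ and $(1,0)$ at $\pi_-$. Both policies are optimal at $u$, and $\kappa\theta_+(u)+\theta_-(u)=(1+\kappa)u$. It follows that for every policy $\pi$,
$$\ell_+(\pi,u)+\ell_-(\pi,u)=1+\frac{(1+\kappa)R(\pi,u)}{\kappa g(u)}\ge1.\tag{13}$$

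*Step 2: weighted risks.* Let $\chi\ge0$ be continuous on $\mathcal H$ and supported in $\mathcal K$, with $\chi(u^\circ)>0$. Put $\omega_\pm(u)=\det(G_\pm(u)/2\pi)^{1/2}$, and define
$$\Lambda_\pm(\Pi)=\sqrt n\int_{\mathcal K}\chi(u)\,\omega_\pm(u)\,e^{n\Gamma(\theta_\pm(u))}\,\mathbb E^\Pi_{\theta_\pm(u)}\big[\ell_\pm(\hat\pi,u)\big]\,du .$$
If $d=1$, integration over $\mathcal H=\{0\}$ means evaluation at $0$.

By (9), a label vector $\sigma$ with $\hat\theta=y\in B$ and output $\pi$ contributes $n^{1-d/2}p_y(\sigma)\,m_\pm(\pi,y)$ to $\Lambda_\pm$, where
$$m_\pm(\pi,y)=n^{(d-1)/2}\int_{\mathcal K}\chi(u)\,\omega_\pm(u)\,\ell_\pm(\pi,u)\,e^{-nJ_\pm(y,u)}\,du .$$
For a randomized algorithm, this contribution is averaged over $\pi$.

Put $m=m_++m_-$ and $\bar\nu_n=n^{1-d/2}\nu_n$. A slab $\{y\in B:j\le ns(y)<j+1\}$ is covered by $O(n^{(d-1)/2})$ boxes. Lemma D.2 therefore gives, uniformly in $j$,
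$$\bar\nu_n\{y\in B:j\le ns(y)<j+1\}\le C.\tag{14}$$

*Step 3: the risk of Greedy MLE is concentrated near $\mathcal H$.* Let $\pi_y$ be the output of Greedy MLE when $\hat\theta=y$. For $y\in B$ with $s>0$, we have $\pi_y=\pi_+$ and $m_+(\pi_y,y)=0$. For $s<0$, we have $\pi_y=\pi_-$ and $m_-(\pi_y,y)=0$. Applying (7) to the remaining terms gives, for all $y\in B$,
$$m(\pi_y,y)\le Ce^{-\kappa n|s|/2}.\tag{15}$$

By (8), applied to both families, the label vectors with $\hat\theta\notin B$ contribute $o(1)$ to $\Lambda_\pm({\rm ML})$. Let $B_b=\{y\in B:n|s|\le b\}$. By (14) and (15), $\Lambda_-({\rm ML})\le C_0$ for a constant $C_0$, and
$$\Lambda_+({\rm ML})+\Lambda_-({\rm ML})\le\int_{B_b}m(\pi_y,y)\,\bar\nu_n(dy)+Ce^{-\kappa b/2}+o(1),\tag{16}$$
where $C$ does not depend on $b$.

*Step 4: Greedy MLE is asymptotically Bayes.* Fix $b$ and let $y\in B_b$. Substitute $u=\bar y-h/\sqrt n$ in $m_\pm$. By (7), the resulting integrands are bounded by $Ce^{2b}e^{-c\|h\|^2}$. For bounded $h$, inequality (6) gives, uniformly,
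$$nJ_+=-ns+\tfrac12G_+(\bar y)[h]+o(1),\qquad nJ_-=\kappa ns+\tfrac12G_-(\bar y)[h]+o(1).$$
The functions $\chi\,\omega_\pm\,\ell_\pm(\pi,\cdot)$, extended by zero outside $\mathcal K$, are uniformly continuous. Also, $\omega_\pm(\bar y)\int_{\mathcal H} e^{-G_\pm(\bar y)[h]/2}\,dh=1$. Hence, uniformly over $y\in B_b$ and the finitely many policies,
$$m(\pi,y)=\chi(\bar y)\big[\ell_+(\pi,\bar y)\,e^{ns}+\ell_-(\pi,\bar y)\,e^{-\kappa ns}\big]+o(1),$$
where the main term is zero if $\bar y\notin\mathcal K$.

By (13), the bracket is at least $\min(e^{ns},e^{-\kappa ns})$ for every $\pi$. The policy $\pi_y$ attains this value. For $s\ne0$, this follows from the values of $\ell_\pm$ at $\pi_\pm$. For $s=0$, it follows from (13), because $R(\pi_y,\bar y)=0$.

Thus $m(\pi_y,y)\le\min_\pi m(\pi,y)+o(1)$ uniformly on $B_b$. By (14), $\bar\nu_n(B_b)$ is bounded in $n$. Every algorithm satisfies
$$\Lambda_+(\Pi)+\Lambda_-(\Pi)\ge\int_{B_b}\min_\pi m(\pi,y)\,\bar\nu_n(dy).$$
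Combine these facts with (16), and let $n\to\infty$ and then $b\to\infty$. This gives
$$\inf_\Pi\{\Lambda_+(\Pi)+\Lambda_-(\Pi)\}\ge\Lambda_+({\rm ML})+\Lambda_-({\rm ML})-o(1).\tag{17}$$

*Step 5: conclusion.* Each $\theta_+(u)$ is regular. By Theorem 3.1(b) and Fatou's lemma, $\Lambda_+({\rm ML})\ge c_0>0$ for large $n$. Put $c=c_0/(2C_0)$.

Suppose that $R_n^\Pi\le(1-\alpha)R_n^{\rm ML}$ on the instances in $U$, and that $R_n^\Pi\le(1+c\alpha)R_n^{\rm ML}$ on $U'$. Then
$$\Lambda_+(\Pi)+\Lambda_-(\Pi)-\Lambda_+({\rm ML})-\Lambda_-({\rm ML})\le-\alpha c_0+c\alpha C_0=-\alpha c_0/2 .$$
This contradicts (17) for all $n\ge n_0$, where $n_0$ does not depend on $\Pi$. ∎

## F Proof of Theorem 6.1

*Privacy.* Changing one label changes $nT$ by at most $\max_x\|x\|$ in Euclidean norm. For $\varepsilon\in(0,1)$, adding independent Gaussian noise to each coordinate is $(\varepsilon,\delta)$-private when its standard deviation exceeds $\sqrt{2\log(1.25/\delta)}/\varepsilon$ times this sensitivity (Dwork and Roth 2014, Theorem A.1). The output is a function of $nT+\xi$, so it is private.

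*Finite-sample bound.* Let $\tilde\theta$ be the perturbed estimator, and condition on $\xi$. Optimality of $\tilde\theta$ gives
$$n\langle\theta-\tilde\theta,T-\mu(\tilde\theta)\rangle\le\langle\tilde\theta-\theta,\xi\rangle\le\operatorname{diam}(\Theta)\|\xi\|.$$
Repeating the proof of Lemma A.3 and averaging over $\xi$, we obtain
$$\mathbb P_\theta\big(D(\tilde\theta\|\theta)\ge t\big)\le\mathbb E\big[e^{\operatorname{diam}(\Theta)\|\xi\|}\big](en/d)^de^{-nt}.\tag{18}$$
Taking $t=\Gamma(\theta)$ proves the first regret bound.

*Regular instances.* Let $B'$ be the ball concentric with $B$ with half its radius. By (18) and Lemma 2.3(a), the event $\tilde\theta\in\mathrm{Alt}(\theta)\setminus B'$ has probability $o(n^{-1/2}e^{-n\Gamma(\theta)})$. So does the event $\|\xi\|>n^{2/3}$, whose probability is at most $Ce^{-cn^{4/3}}$.

It remains to treat the case where $\tilde\theta\in B'$, $s(\tilde\theta)\le0$ and $\|\xi\|\le n^{2/3}$. Here $T=\mu(\tilde\theta)-\xi/n$. Since $\mu$ is a diffeomorphism, for large $n$ the unperturbed estimator satisfies $\hat\theta\in B$ and $\|\hat\theta-\tilde\theta\|\le C\|\xi\|/n$. Hence $ns(\hat\theta)\le C\|\xi\|$. The noise is independent of $\hat\theta$, so (11) bounds the probability of this case by
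$$C\,\mathbb E\big[e^{2C\|\xi\|}\big]\,n^{-1/2}e^{-n\Gamma(\theta)}.$$
The expectation is finite and does not depend on $n$. ∎
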